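# EFFICIENCY OF THE STOCHASTIC APPROXIMATION EM ALGORITHM AMONG ALL IMPUTATION SCHEMES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The Stochastic Approximation EM (SAEM) algorithm maximizes an incomplete data likelihood by imputing the missing data at the current estimate. After averaging, its asymptotic covariance cannot be reduced by any choice of step-sizes. We ask whether some other use of the same sampler does better. The exact local minimax risk is determined over all algorithms that choose adaptively the parameter values at which they impute. It is attained by a single algorithm, and approached by a version of SAEM that exchanges imputations drawn at several parameter values. It follows that, in a natural parametrization, SAEM is efficient if and only if the missing information is largest at the maximizer itself. The loss can be arbitrarily large. For a one-parameter natural family, the optimal risk is given explicitly up to a universal constant, and the loss is computed to second order in large samples.

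**Keywords:** Missing data; EM algorithm; Stochastic approximation; Local minimax risk; Optimal design; Replica exchange.

**AMS-classification:** Primary 62L20, 65C05; Secondary 62K05, 62G20.

## 1. Introduction

When the expectation step of the EM algorithm (Dempster et al. (1977)) is out of reach, it is usually replaced by simulation of the missing data. Examples are the Monte Carlo EM of Wei and Tanner (1990), the stochastic gradient method of Younes (1989), and the SAEM algorithm of Delyon, Lavielle and Moulines (1999), hereafter DLM. Simulation is then often the main expense, so these methods should be judged by their accuracy for a given number of imputations.

DLM end their paper with a coincidence. After averaging, SAEM and the stochastic gradient method have the same asymptotic covariance $\Sigma=J^{-1}\Gamma J^{-1}$, where $J$ is the observed information and $\Gamma$ the missing information. Is $\Sigma$ a limit for every algorithm that learns about the likelihood through imputations? Both methods impute at the current estimate, but the sampler can be called at any parameter value.

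The known optimality results concern narrower classes of procedures. Averaging does as well as the best matrix step-size (Polyak and Juditsky (1992)), and is locally minimax when the observations come from one fixed law (Duchi and Ruan (2021)). Adaptive importance sampling attains the variance of the best single proposal in a given family (Bardou et al. (2009), He et al. (2021)). For samples from finitely many prescribed laws, efficient estimators are known (Gill et al. (1988), Tan (2004)). Gelman and Meng (1998) optimize the sampling points of one particular estimator of normalizing constants. Bounds covering adaptive designs exist for treatment assignment (Armstrong (2022), Li and Simchi-Levi (2026)). We know of no such bound for stochastic versions of EM.

In this contribution, the sampling points and the estimator are both unrestricted. Following Kong et al. (2003), we treat the dominating measure as the unknown. We first modify the simulation step of SAEM without changing its mean field (section 3). We then compute the information bound, and show that no algorithm improves on these modifications (section 4). This gives a necessary and sufficient condition for the efficiency of SAEM, which fails for a scalar parameter as soon as the imputed score is skewed (section 5). The size of the loss is studied in sections 6 and 7.

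## 2. The SAEM algorithm

Let $\mu$ be a nonzero $\sigma$-finite Borel measure on $\mathbb R^\ell$, and let $S:\mathbb R^\ell\to\mathbb R^m$ be a Borel function. The complete data likelihood and the incomplete data log-likelihood are

$$f(z;\theta)=\exp\{-\psi(\theta)+\langle S(z),\phi(\theta)\rangle\},\qquad l(\theta)=\log\int f(z;\theta)\,\mu(dz).$$

The measure $\mu$ absorbs every factor that is free of $\theta$, and is typically the intractable part of the model. An *imputation at* $\theta$ is a draw from $P_\theta(dz)=e^{-l(\theta)}f(z;\theta)\mu(dz)$. We assume the following.

- **(M1)** $\Theta$ is an open convex subset of $\mathbb R^p$, the functions $\psi$ and $\phi$ are smooth, and $\phi(\Theta)$ lies in the interior of $\{\eta:\int e^{\langle S,\eta\rangle}d\mu<\infty\}$.
- **(M2)** $\theta^\star$ is a stationary point of $l$. The matrices $J=-\partial^2_\theta l(\theta^\star)$ and $\Gamma(\theta^\star)$ are positive definite, where
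$$\Gamma(\theta)=\mathrm{Cov}_\theta(U),\qquad U(z)=\partial_\theta\log f(z;\theta^\star).$$
- **(M3)** The function $\theta\mapsto-\psi(\theta)+\langle s,\phi(\theta)\rangle$ has a maximizer $\hat\theta(s)$, smooth on an open convex set $\mathcal S\supset S(\mathbb R^\ell)$.

Assumptions (M1) and (M2) are in force throughout. Assumption (M3) is needed only to run the recursion below. When $\phi(\theta)=\theta$, the matrix $\Gamma(\theta)$ is the missing information at $\theta$. A subscript $\star$ stands for $\theta^\star$.

Consider the recursion

$$s_k=s_{k-1}+k^{-\alpha}(Y_k-s_{k-1}),\qquad\theta_k=\hat\theta(s_k),\qquad\bar\theta_k=\frac1k\sum_{j=1}^k\theta_j,\tag{1}$$

with $1/2<\alpha<1$. SAEM takes $Y_k=S(Z_k)$, where $Z_k$ is an imputation at $\theta_{k-1}$. The next statement collects results of DLM (Theorems 2 and 4–6, and Eqs. (50)–(54)), with the properties of $Y_k$ that their proofs use.

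**Proposition 1.** *Assume that $Y_k$ lies in the convex hull of $S(\mathbb R^\ell)$. Assume that, given the past, it has mean $E_{\theta_{k-1}}S$, covariance $C(\theta_{k-1})$ with $C$ continuous, and a fourth moment locally bounded in $\theta_{k-1}$. If w.p. 1 the sequence $\{s_k\}$ stays in a compact subset of $\mathcal S$, then w.p. 1 the distance from $\theta_k$ to the stationary points of $l$ tends to zero. If moreover $\theta_k\to\theta^\star$ w.p. 1, then*

$$\sqrt k(\bar\theta_k-\theta^\star)\to_{\mathcal L}\mathcal N\big(0,\;J^{-1}\partial_\theta\phi(\theta^\star)^\top C(\theta^\star)\,\partial_\theta\phi(\theta^\star)J^{-1}\big).$$

For SAEM, the limiting covariance is $\Sigma=J^{-1}\Gamma(\theta^\star)J^{-1}$.

## 3. XSAEM: the SAEM algorithm with exchanged imputations

A *design* of size $r\ge1$ is a list $\tau=(\tau_2,\dots,\tau_r)$ of points of $\Theta$, repetitions being allowed. It is completed by the current estimate $\tau_1=\theta$. One iteration of XSAEM runs as follows.

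- *Simulation:* draw a block of independent imputations $Z_i\sim P_{\tau_i}$, $1\le i\le r$.
- *Exchange:* forget which imputation came from which parameter, and compute the probability that $Z_i$ is the one drawn at $\theta$:
$$\omega_i=\frac{\sum_{\sigma:\,\sigma(1)=i}\prod_{j}f(Z_{\sigma(j)};\tau_j)}{\sum_{\sigma}\prod_{j}f(Z_{\sigma(j)};\tau_j)},\tag{2}$$
where $\sigma$ runs over the permutations of $\{1,\dots,r\}$.
- *Stochastic approximation and maximization:* apply (1) with $Y=\sum_i\omega_iS(Z_i)$.

For $r=1$ this is SAEM. For $r=2$,

$$\omega_2=\big(1+\exp\langle S(Z_1)-S(Z_2),\phi(\theta)-\phi(\tau_2)\rangle\big)^{-1}.$$

The weights involve neither $\mu$ nor any normalizing constant. They are the infinite swapping weights of Dupuis et al. (2012). Dupuis et al. (2018) applied them to independent samples for rare event estimation, and Hult et al. (2020) used them to improve mixing when training Boltzmann machines. The unbiasedness in the next lemma is known from this work.

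**Lemma 1.** *Let $\mathcal G$ be the $\sigma$-algebra of events symmetric in $(Z_1,\dots,Z_r)$. For any $P_\theta$-integrable function $x$,*

$$\sum_i\omega_ix(Z_i)=E[x(Z_1)\mid\mathcal G].\tag{3}$$

*Moreover, $\mathrm{Cov}(Y)$ is continuous in $(\theta,\tau)$.*

**Proof of Lemma 1:** The block has a density proportional to $\prod_jf(z_j;\tau_j)$ with respect to the permutation invariant measure $\mu^{\otimes r}$. Conditioning on $\mathcal G$ therefore averages over permutations, with weights proportional to this density. This is (3). Continuity follows from dominated convergence, using (M1) and $|Y|\le\sum_i|S(Z_i)|$. ■

By Lemma 1 and Jensen's inequality, Proposition 1 applies to XSAEM. Since $k$ iterations cost $rk$ imputations, its asymptotic covariance *per imputation* is

$$\Sigma_\tau=r\,J^{-1}\,\mathrm{Cov}\Big(\sum_i\omega_iU(Z_i)\Big)J^{-1},$$

evaluated at $\tau_1=\theta^\star$. The exchange step reduces the covariance of one iteration. The question is whether it can reduce it by more than the factor $r$.

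## 4. The information bound for imputation algorithms

Fix a nonzero $q\times p$ matrix $A$, and measure errors by $|A(\theta-\theta^\star)|^2$. For a Borel function $h:\mathbb R^\ell\to\mathbb R^q$, write

$$\|h\|_\theta^2=E_\theta|h|^2,\qquad V_\theta(h)=\tfrac12\iint|h(z)-h(z')|^2P_\theta(dz)P_\theta(dz').$$

Thus $V_\theta(h)$ is the trace of the covariance of $h$. Put $u=AJ^{-1}U$, so that $E_\star u=0$ and $\|u\|_\star^2=\mathrm{tr}(A\Sigma A^\top)$. For a set $\Theta_0\subset\Theta$ containing $\theta^\star$, define

$$v(\Theta_0)=\sup\big\{(E_\star\langle u,h\rangle)^2:\ V_\theta(h)\le1\text{ for all }\theta\in\Theta_0\big\},\qquad v^\star=v(\Theta).\tag{4}$$

A function satisfying the constraints is called *feasible*. The supremum may be restricted to bounded functions, because projecting the values of $h$ on a large ball increases no $V_\theta(h)$. We also write $w_\theta=dP_\theta/dP_\star$.

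**Theorem 1.** *The supremum in (4) is attained, and*

$$v(\Theta_0)=\inf\big\{\mathrm{tr}(A\Sigma_\tau A^\top):\ \tau\text{ is a design with entries in }\Theta_0\big\}.$$

The duality argument below is an infinite dimensional relative of the theorem of Elfving (1952) on optimal designs.

**Proof of Theorem 1:** Put $X_\tau=E[u(Z_1)\mid\mathcal G]$, with $\tau_1=\theta^\star$. Then $\mathrm{tr}(A\Sigma_\tau A^\top)=rE|X_\tau|^2$.

*Step 1.* Let $h$ be feasible. The sum $H=\sum_i(h(Z_i)-E_{\tau_i}h)$ is $\mathcal G$-measurable and $E|H|^2\le r$. Hence

$$E_\star\langle u,h\rangle=E\langle u(Z_1),H\rangle=E\langle X_\tau,H\rangle,$$

and the Cauchy–Schwarz inequality gives $v(\Theta_0)\le rE|X_\tau|^2$.

*Step 2.* Let $\mathcal A_\theta$ be the space of bounded $\mathbb R^q$-valued Borel functions $a$ that satisfy $E_\theta a=0$ and vanish outside some set $\{|S|\le b\}$. For such a function, $w_\theta a$ is bounded. For $x\in L^2(P_\star;\mathbb R^q)$, set

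$$\nu(x)=\inf\Big\{\Big\|x-\sum_{j=1}^dw_{\eta_j}a_j\Big\|_\star+\sum_{j=1}^d\|a_j\|_{\eta_j}:\ d\ge0,\ \eta_j\in\Theta_0,\ a_j\in\mathcal A_{\eta_j}\Big\}.\tag{5}$$

This is a seminorm bounded by $\|\cdot\|_\star$. By the Hahn–Banach and Riesz theorems, there is $h\in L^2(P_\star;\mathbb R^q)$ such that $E_\star\langle x,h\rangle\le\nu(x)$ for all $x$, with equality at $x=u$.

Let $\theta\in\Theta_0$. The choice $x=w_\theta a$ gives $E_\theta\langle a,h\rangle\le\|a\|_\theta$ for all $a\in\mathcal A_\theta$. Take $B=\{|S|\le b,\ |h|\le b\}$ and $a=\mathbb I_B\,(h-E_\theta[h\mid B])$. Then $E_\theta\langle a,h\rangle=\|a\|_\theta^2$, so

$$\frac1{2P_\theta(B)}\iint_{B\times B}|h(z)-h(z')|^2P_\theta(dz)P_\theta(dz')=\|a\|^2_\theta\le1.$$

Letting $b\to\infty$ shows that $h$ is feasible. Therefore $\nu(u)^2=(E_\star\langle u,h\rangle)^2\le v(\Theta_0)$.

*Step 3.* It remains to prove that $\inf_\tau rE|X_\tau|^2\le\nu(u)^2$. Take $\eta_j$ and $a_j$ as in (5), and put $\eta_0=\theta^\star$ and $a_0=u-\sum_{j\ge1}w_{\eta_j}a_j$. Choose a set $B=\{|S|\le b\}$ of positive probability outside which $a_1,\dots,a_d$ vanish. Define the bounded kernels

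$$\kappa_j(z,z')=\frac{w_{\eta_j}(z)}{P_{\eta_j}(B)}\big[\mathbb I_B(z)a_j(z')-a_j(z)\mathbb I_B(z')\big],\qquad 1\le j\le d.$$

Consider a block with $r_j$ imputations $Z_{j,i}$ at $\eta_j$, for $0\le j\le d$, and let

$$X'=\frac1{r_0}\sum_iu(Z_{0,i})+\sum_{j=1}^d\frac1{r_0r_j}\sum_{i,i'}\kappa_j(Z_{0,i},Z_{j,i'}).$$

The product of $\kappa_j(Z_{0,i},Z_{j,i'})$ with the density of the block changes sign when these two imputations are swapped. Each such term thus has conditional mean zero given $\mathcal G$. Since the $Z_{0,i}$ are exchangeable, $E[X'\mid\mathcal G]=X_\tau$.

Now write $\kappa_j(z,z')=a_j(z')-w_{\eta_j}(z)a_j(z)+\tilde\kappa_j(z,z')$. Under $P_\star\otimes P_{\eta_j}$, the kernel $\tilde\kappa_j$ has mean zero in each variable separately. Consequently

$$X'=\sum_{j=0}^d\frac1{r_j}\sum_ia_j(Z_{j,i})+\sum_{j=1}^d\frac1{r_0r_j}\sum_{i,i'}\tilde\kappa_j(Z_{0,i},Z_{j,i'})$$

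is a sum of orthogonal terms, and

$$E|X_\tau|^2\le E|X'|^2=\sum_{j=0}^d\frac{\|a_j\|^2_{\eta_j}}{r_j}+\sum_{j=1}^d\frac{E|\tilde\kappa_j|^2}{r_0r_j}.$$

Take $r_j=\lceil K(\|a_j\|_{\eta_j}+\epsilon)\rceil$, and let $K\to\infty$, then $\epsilon\to0$. This gives $\inf_\tau rE|X_\tau|^2\le(\sum_{j\ge0}\|a_j\|_{\eta_j})^2$, and the infimum of the right side is $\nu(u)^2$.

The three steps prove the identity, and show that the function $h$ of Step 2 attains the supremum. ■

We now compare XSAEM with arbitrary procedures.

**Definition.** An *imputation algorithm* with budget $n$ calls the sampler $n$ times, then returns an estimate $T_n$. The parameter of each call, and the estimate, are measurable functions of the earlier imputations and of an independent random seed. Memory and computation are unrestricted.

Such an algorithm may use $\psi$, $\phi$ and $S$ freely, but it sees a change of $\mu$ only through the imputations. Let $\mathcal B(\delta)$ be the set of measures $\mu'=e^\chi\mu$ with $\sup|\chi|\le\delta$. The first three derivatives of the log-likelihood $l_{\mu'}$ are polynomials in the moments of $S$, so they differ from those of $l$ by $O(\delta)$, locally uniformly. For small $\delta$, the function $l_{\mu'}$ therefore has a unique maximizer $\theta^\star(\mu')=\theta^\star+O(\delta)$ in a fixed small ball around $\theta^\star$. Define the local risk

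$$R_n(c)=\sup_{\mu'\in\mathcal B(c/\sqrt n)}E_{\mu'}\Big[\min\big(c,\ n|A(T_n-\theta^\star(\mu'))|^2\big)\Big].$$

**Theorem 2.**

*(i) Every imputation algorithm, even one tailored to $\mu$, satisfies*
$$\lim_{c\to\infty}\liminf_{n\to\infty}R_n(c)\ge v^\star.$$

*(ii) From any preliminary imputation algorithm one can build another, without knowledge of $\mu$, such that*
$$\limsup_{n\to\infty}R_n(c)\le v^\star\qquad\text{for all }c.$$
*This holds at every $(\mu,\theta^\star)$ satisfying (M1–M2) at which the preliminary algorithm has error $O_P(n^{-1/2})$.*

The proof is given in Appendix A. Under the conditions of Proposition 1, averaged SAEM can serve as the preliminary algorithm.

## 5. Efficiency of the SAEM algorithm

In view of Theorem 2, the *efficiency* of SAEM is

$$\mathrm{eff}=v^\star/\mathrm{tr}(A\Sigma A^\top)\le1.$$

It is the fraction of the SAEM budget that an optimal algorithm needs for the same asymptotic accuracy.

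**Theorem 3.**

*(i) We have $\mathrm{eff}=1$ if and only if the function $\theta\mapsto\mathrm{tr}(AJ^{-1}\Gamma(\theta)J^{-1}A^\top)$ attains its maximum over $\Theta$ at $\theta^\star$. In particular, $\mathrm{eff}<1$ whenever $E_\star[|u|^2U]\ne0$.*

*(ii) There is a design with $\Sigma-\Sigma_\tau$ positive definite if and only if some convex combination of the matrices $\Gamma(\theta)-\Gamma(\theta^\star)$, $\theta\in\Theta$, is positive definite.*

Thus the error caused by missing information is reduced by imputing where *more* information is missing.

**Proof of Theorem 3:** (i) The function in the statement is $V_\theta(u)$. If it is maximal at $\theta^\star$, then $u/\|u\|_\star$ is feasible and $v^\star=\|u\|^2_\star$.

Conversely, suppose that $v^\star=\|u\|_\star^2$. A maximizer $h$ in (4) then gives equality in the Cauchy–Schwarz inequality, so $h-E_\star h=\pm u/\|u\|_\star$ almost everywhere. Feasibility of $h$ reads $V_\theta(u)\le V_\star(u)$. Finally, the gradient of $V_\theta(u)$ at $\theta^\star$ is $E_\star[|u|^2U]$.

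(ii) By the separation theorem, a convex set of symmetric matrices meets the positive definite cone if and only if, for each nonzero $W\ge0$, it contains a matrix $C$ with $\mathrm{tr}(WC)>0$. Apply this to the convex hull of the matrices $\Gamma(\theta)-\Gamma(\theta^\star)$, and to that of the matrices $\Sigma-\Sigma_\tau$. By (i) and Theorem 1, each hull meets the cone exactly when $\mathrm{eff}<1$ for every $A\ne0$.

It remains to replace a convex combination of designs $\tau^b$, of sizes $r_b$, by a single design. Concatenate their independent blocks into one block of size $r=\sum_br_b$, with design $\tau$. Given the symmetric events of the large block, the conditional mean of $\sum_b(r_b/r)X_{\tau^b}$ is $X_\tau$. Hence $\Sigma_\tau\le\sum_b(r_b/r)\Sigma_{\tau^b}$. Any rational weights can be obtained by repeating blocks. ■

**Remark 1.** Two imputations per iteration already suffice to exploit skewness. For $r=2$ and $\tau_2=\theta^\star+t$, write $u_i=u(Z_i)$ and $U_i=U(Z_i)$. To first order in $t$,
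$$X_\tau=\tfrac12(u_1+u_2)-\tfrac14(u_2-u_1)\langle U_2-U_1,t\rangle,$$
and the law of $Z_2$ has density $1+\langle U,t\rangle$ with respect to $P_\star$. By (M1) we may differentiate under the integral, which gives
$$\mathrm{tr}(A\Sigma_\tau A^\top)=\mathrm{tr}(A\Sigma A^\top)-\tfrac12\big\langle E_\star[|u|^2U],t\big\rangle+O(|t|^2).$$

**Remark 2.** Let $\phi(\theta)=\theta$. A change of prior modifies $\psi$ but not the laws $P_\theta$, and it can place $\theta^\star$ anywhere in $\Theta$. Hence SAEM is efficient for all $A$ and all priors if and only if $\Gamma$ is constant, that is, if and only if the imputed statistic $S$ is Gaussian.

## 6. The size of the loss

Let $\bar w=\sup_{\theta\in\Theta}w_\theta$ be the largest factor by which the sampler can inflate the probability of an imputation, and put

$$D=E_\star\big[|u|^2/\bar w\big].$$

For a one-parameter natural family, this discounted variance replaces the missing information as the measure of difficulty.

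**Theorem 4.**

*(i) In every dimension, $v^\star\ge\max\{D,\,(E_\star|u|)^2\}$.*

*(ii) Assume that $p=m=1$, $\phi(\theta)=\theta$, and $\Theta=\{\theta:\int e^{\theta S}d\mu<\infty\}$. Let $\theta_-<\theta^\star<\theta_+$ be the two points at which the Kullback–Leibler divergence $-E_\star\log w_\theta$ equals $\log5$. Then*

$$D\le v^\star\le v(\{\theta_-,\theta^\star,\theta_+\})\le420\,D.$$

The quantity $(E_\star|u|)^2$ is the classical optimum of self-normalized importance sampling (Geweke (1989)). We have not tried to optimize the constant 420.

**Proof of Theorem 4:** (i) The function $u/|u|$, set to zero where $u=0$, is feasible. The function $h=u/\bar w$ satisfies $E_\star\langle u,h\rangle=D$ and $V_\theta(h)\le E_\star[w_\theta|h|^2]\le D$.

(ii) By scaling we may take $u=U=S-E_\star S$. The function $M(t)=E_\star e^{tU}$ is strictly convex, with minimum $M(0)=1$. It tends to infinity at both ends of the open interval $\Theta-\theta^\star$. Since $-E_\star\log w_{\theta^\star+t}=\log M(t)$, the points $\theta_\pm$ exist.

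Put $t=\theta_+-\theta^\star$, and let the subscript $+$ refer to $\theta_+$, so that $w_+=e^{tU}/5$. Write $U^\pm$ for the positive and negative parts of $U$, and $D^\pm=E_\star[(U^\pm)^2/\bar w]$. Choose $x_0$ such that

$$P_+(U>x_0)\le1/5\le P_+(U\ge x_0).$$

For $t'>t$ we have $M(t')=5E_+e^{(t'-t)U}\ge e^{(t'-t)x_0}$, and for $t'\le t$ we have $M(t')\ge1$. It follows that $\bar w\le e^{tU}$ on $\{0\le U\le x_0\}$, whence

$$D^+\ge5\,E_+\big[U^2e^{-2tU};\ 0\le U\le x_0\big].$$

Next, $P_+(U<1/t)\le e/5$, so

$$P_+(1/t\le U\le x_0)\ge(4-e)/5>P_+(U>x_0).$$

The function $x^2e^{-2tx}$ decreases on $[1/t,\infty)$. The event $\{U>x_0\}$ therefore contributes no more to $E_+[(U^+)^2e^{-2tU}]$ than $\{1/t\le U\le x_0\}$ does. This gives

$$\|U^+/w_+\|_+^2=25\,E_+\big[(U^+)^2e^{-2tU}\big]\le10\,D^+.\tag{6}$$

Let $h$ be feasible for the three points, centered so that $E_\star h=0$. We have $E_\star\sqrt{w_+}=M(t/2)/\sqrt5\ge1/\sqrt5$, and

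$$|E_+h|\,E_\star\sqrt{w_+}\le E_\star\big[\sqrt{w_+}\,|h-E_+h|\big]+E_\star\big[\sqrt{w_+}\,|h|\big]\le2.$$

Hence $\|h\|_+^2\le21$, and (6) yields $|E_\star[U^+h]|\le\sqrt{210D^+}$. The same argument at $\theta_-$ yields $|E_\star[U^-h]|\le\sqrt{210D^-}$. Adding the two bounds, $(E_\star[Uh])^2\le420D$. ■

**Remark 3.** One auxiliary point does not suffice in dimension one, and no fixed number suffices in dimension two. To see this, take $\phi(\theta)=\theta$, $\Theta=\mathbb R^p$, $\theta^\star=0$ and $u(z)=S(z)=z$. Let $P_\star$ give mass $\epsilon$ to each of $K$ unit vectors $x_j$, and the rest to the origin. The $x_j$ are $\pm1$ if $p=1$, and the $K$-th roots of unity if $p=2$.

For each $j$, some multiple of $x_j$ makes $0$ and $x_j$ equally likely, each with probability at least $1/(K+1)$. A function feasible for $\Theta$ thus has $|h(x_j)-h(0)|\le K+1$, so $v^\star=O(\epsilon^2)$.

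As $\epsilon\to0$, one parameter value can keep a nonvanishing probability on at most $p$ of the $x_j$. Indeed, $p+1$ of them would force the parameter to stay bounded, and their probabilities would then be $O(\epsilon)$. Suppose that $\Theta_0$ consists of $\theta^\star$ and $d$ other points, with $pd<K$. Then some $x_j$ has probability at most $\delta=o(1)$ throughout $\Theta_0$. The function $h=\delta^{-1/2}x_j\mathbb I_{\{x_j\}}$ gives $v(\Theta_0)\ge\epsilon^2/\delta$, so that $v(\Theta_0)/v^\star\to\infty$. In particular, the best single importance sampling proposal $P_\theta$ can be arbitrarily far from optimal.

**Remark 4.** Every centered log-concave random variable satisfies $EX^2\le2(E|X|)^2$ (Melbourne et al. (2025), Theorem 1). Apply this to the coordinates of $u$, and use $(E_\star|u|)^2\ge\sum_j(E_\star|u_j|)^2$. Theorem 4(i) then gives $\mathrm{eff}\ge1/2$ whenever $S$ has a log-concave law under $P_\star$.

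When $S$ is a sum over a large number $N$ of observations imputed as a whole, it is nearly Gaussian, and the loss can be computed to leading order.

**Theorem 5.** *Consider models indexed by $N$, with $p=m=1$ and $\phi(\theta)=\theta$, such that $\Theta\supset[\theta^\star-t_0,\theta^\star+t_0]$ for a fixed $t_0>0$. Let $K_N(t)=N^{-1}\log E_\star e^{tU}$. Assume that, uniformly in $N$ and $|t|\le t_0$, the first eight derivatives of $K_N$ are bounded and $K_N''$ is bounded away from zero. Then*

$$\mathrm{eff}=1-\zeta_N^2/8+o(1/N),$$

*where $\zeta_N=O(N^{-1/2})$ is the skewness of $S$ under $P_\star$.*

The proof is given in Appendix B.

## 7. Extensions and discussions

### 7.1. Independent observations

Often $l=\sum_{i=1}^Nl_i$, where each term has its own $f_i$ and $\mu_i$ satisfying (M1), and each observation can be imputed separately. The loss then need not vanish as $N$ grows.

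Let one call impute one observation, chosen by the algorithm. In the definition of $R_n$, perturb each $\mu_i$ separately. Let $U_i$ be the complete data score of observation $i$ at $\theta^\star$, put $u_i=AJ^{-1}(U_i-E_\star U_i)$, and define $v_i^\star$ by (4) from $u_i$. On this scale, the constant of SAEM is $N\sum_i\|u_i\|_\star^2$.

**Theorem 6.** *In this model, Theorem 2(i) holds with $v^\star$ replaced by $(\sum_i\sqrt{v_i^\star})^2$. The asymptotic variance per call of XSAEM, applied observation by observation, can be made arbitrarily close to this value.*

**Proof of Theorem 6:** Take bounded feasible functions $h_i$ with $E_\star\langle u_i,h_i\rangle\ge0$. In the proof of Theorem 2(i), replace each $\mu_i$ by $e^{\langle t,h_i\rangle}\mu_i$. The information bound (7) holds whichever observations are chosen, and now $\mathrm{div}\,\Psi(0)=\sum_iE_\star\langle u_i,h_i\rangle$. This proves the lower bound.

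The proof of Theorem 1 uses only that $u$ is centered and square integrable. It therefore provides, for observation $i$, a design of size $r_i$ whose variance per call is at most $v_i^\star+\epsilon$. At each iteration, average $k_i$ independent such blocks for observation $i$. Proposition 1 applies, with a variance per call at most

$$\Big(\sum_ik_ir_i\Big)\sum_i\frac{v_i^\star+\epsilon}{k_ir_i}.$$

Choose $k_ir_i$ nearly proportional to $\sqrt{v_i^\star+\epsilon}$. ■

When the incomplete observations share the same imputation laws, the efficiency is that of a single one, whatever $N$. Two textbook models show the orders of magnitude.

*A binary missing status.* Let $\pi$ be its posterior probability at $\theta^\star$, and suppose that some parameter makes this probability $1/2$. Feasibility then means $|h(1)-h(0)|\le2$, so

$$\mathrm{eff}=4\pi(1-\pi).$$

Consider a disease with estimated prevalence 1%, and a test that detects half of the cases with no false positives. For the negative subjects $\pi=1/199$, and SAEM uses about fifty times the necessary number of imputations.

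*Censored exponential lifetimes.* Scale the residual lifetime $Z$ so that its rate $\lambda$ equals one at $\theta^\star$. The function $e^{-z}$ has covariance $-1/4$ with $Z$. Its variance at rate $\lambda$ is $\lambda/[(\lambda+2)(\lambda+1)^2]$, which is maximal at $\lambda=(\sqrt5-1)/2$ and less than $0.0902$. In the other direction, the bound (8) of Appendix B at $\lambda=2/3$ equals $45/64$. Hence $0.69<\mathrm{eff}<0.71$.

### 7.2. Scope of the bound

The bound concerns algorithms that, like SAEM, reach $\mu$ only through exact imputations. Analytic knowledge of $\mu$ can beat it, and Markov chain imputation is not covered. We have also counted imputations only. The weights (2) are ratios of permanents, computable in time polynomial in $r$ when the number of distinct design points is fixed. XSAEM is therefore of interest mainly when simulation dominates the cost.

## Appendix A. Proof of the information bound

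**Proof of Theorem 2(i):** We use the van Trees argument (Gill and Levit (1995)). Let $h$ be bounded and feasible. For small $t\in\mathbb R^q$, put $\mu_t=e^{\langle t,h\rangle}\mu$ and $\Psi(t)=A\theta^\star(\mu_t)$. The derivative of $\partial_\theta l_{\mu_t}(\theta^\star)$ at $t=0$ is $E_\star[Uh^\top]$. By the implicit function theorem, $\Psi$ is smooth and

$$\mathrm{div}\,\Psi(0)=E_\star\langle u,h\rangle.$$

Let $\eta_1,\dots,\eta_n$ be the parameters chosen by the algorithm. The likelihood ratio of the whole run, under $\mu_t$ against $\mu$, is

$$L(t)=\prod_{k=1}^n\frac{e^{\langle t,h(Z_k)\rangle}}{E_{\eta_k}e^{\langle t,h\rangle}}.$$

Under $\mu_t$, the score $\partial_t\log L$ is the sum of the $h(Z_k)$ centered at their conditional means, and these terms are orthogonal. Each factor of $L$ is at most $e^{2|t|\sup|h|}$. Feasibility therefore gives

$$E_{\mu_t}|\partial_t\log L|^2\le n\,e^{2|t|\sup|h|}.\tag{7}$$

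Let $\pi$ be a smooth density supported in the unit ball, with finite Fisher information $I=\int|\partial\pi|^2/\pi$. Let $\pi_n$ be its rescaling to the ball of radius $b/\sqrt n$. Let $C$ be a local Lipschitz constant of $\Psi$, and let $T'$ be the projection of $AT_n$ on the ball with center $\Psi(0)$ and radius $Cb/\sqrt n$. On the support of $\pi_n$,

$$n|T'-\Psi(t)|^2\le\min\big(4C^2b^2,\ n|AT_n-\Psi(t)|^2\big).$$

Integration by parts gives

$$\int\big\langle T'-\Psi(t),\partial_t(L\pi_n)\big\rangle\,dt=\int\mathrm{div}\,\Psi(t)\,L\pi_n\,dt.$$

Take expectations under $\mu$ and apply the Cauchy–Schwarz inequality. Since the score is centered, (7) yields

$$n\int E_{\mu_t}|T'-\Psi(t)|^2\,\pi_n(t)\,dt\ge\frac{(E_\star\langle u,h\rangle)^2+o(1)}{1+I/b^2+o(1)}.$$

The left side is at most $R_n(c)$ once $c\ge\max(4C^2b^2,\,b\sup|h|)$. Let $n$, $c$ and $b$ tend to infinity in this order, and take the supremum over $h$. ■

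**Proof of Theorem 2(ii):** Enumerate the designs with rational entries. Let $\mathcal D_n$ consist of those among the first $\lfloor\log n\rfloor$ whose size is at most $\log n$. Put $n_0=\lfloor n^{3/4}\rfloor$. The algorithm has three stages, and returns an arbitrary value if one of them is undefined.

1. Run the preliminary algorithm with budget $n_0$ to obtain $\tilde\theta$. From $n_0$ imputations at $\tilde\theta$, compute the empirical version $\tilde J$ of the formula of Louis (1982),
$$-\partial^2_\theta l=-E_\theta[\partial_\theta^2\log f]-\mathrm{Cov}_\theta(\partial_\theta\log f).$$
2. For a block drawn at $(\tilde\theta,\tau)$, put $W=\tilde J^{-1}\sum_i\omega_i\,\partial_\theta\log f(Z_i;\tilde\theta)$. For each $\tau\in\mathcal D_n$, draw $n_0$ blocks, and let $\hat c_\tau$ be $r$ times the trace of the sample covariance of $AW$. Let $\hat\tau$ minimize $\hat c_\tau$.
3. Spend the remaining budget on blocks at $(\tilde\theta,\hat\tau)$. Return $T_n=\tilde\theta+\bar W$, where $\bar W$ is the average over these blocks.

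*Analysis of the first two stages under $\mu$.* We have $\tilde\theta-\theta^\star=O_P(n_0^{-1/2})$ and $\tilde J-J=O_P(n_0^{-1/2})$. Let $c_\tau$ be $r$ times the trace of the covariance of $AW$ under $\mu$, given stage 1.

By (3) and Jensen's inequality, the conditional fourth moments of $W$ are $O_P(1)$ uniformly in $\tau$. The conditional mean of $\sum_{\tau\in\mathcal D_n}(\hat c_\tau-c_\tau)^2$ is thus $O_P((\log n)^3/n_0)$. For each fixed $\tau$, Lemma 1 shows that $c_\tau\to\mathrm{tr}(A\Sigma_\tau A^\top)$ in probability. By Theorem 1 and continuity in $\tau$,

$$c_{\hat\tau}\le v^\star+o_P(1).$$

*Transfer to nearby measures.* Take any sequence $\mu_n=e^{\chi_n}\mu\in\mathcal B(c/\sqrt n)$. By Hoeffding's lemma, the Kullback–Leibler divergence of one call is

$$\log E_\theta e^{\chi_n-E_\theta\chi_n}\le c^2/(2n).$$

The first two stages make $o(n)$ calls. By the chain rule and Pinsker's inequality, the total variation distance between their laws under $\mu$ and $\mu_n$ tends to zero. The statements above on $\tilde\theta$, $\tilde J$ and $c_{\hat\tau}$ therefore hold under $\mu_n$ as well.

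*The last stage under $\mu_n$.* Condition on the first two stages. The law of a block has density at most $e^{2c\log n/\sqrt n}$ with respect to its law under $\mu$, and there are $(1-o(1))n/r$ blocks. The trace of the conditional covariance of $AT_n$ is thus at most $(1+o(1))c_{\hat\tau}/n$.

The weights (2) do not depend on the measure, so (3) also holds under $\mu_n$. By Taylor's formula, the conditional mean of $T_n$ is

$$\tilde\theta+\tilde J^{-1}\partial_\theta l_{\mu_n}(\tilde\theta)=\theta^\star(\mu_n)+O_P(1/n_0).$$

Since $n/n_0^2\to0$, the conditional mean of $n|A(T_n-\theta^\star(\mu_n))|^2$ is at most $v^\star+o_P(1)$. Truncation at $c$ and bounded convergence conclude the proof, the sequence $\mu_n$ being arbitrary. ■

## Appendix B. The loss in large samples

**Proof of Theorem 5:** Take $u=U$, write $K=K_N$, and index the laws by $t=\theta-\theta^\star$. Put $k_j=K^{(j)}(0)$, so that $\zeta_N^2=k_3^2/(Nk_2^3)$.

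*Upper bound.* For feasible $h$ we have $E_\star[Uh]=E_t[(U/w_t)(h-E_th)]$. Hence

$$v^\star\le E_\star[U^2/w_t].\tag{8}$$

The right side equals $e^{N(K(t)+K(-t))}\big(NK''(-t)+N^2K'(-t)^2\big)$. For $t=O(1/N)$, its ratio to $\|U\|_\star^2=Nk_2$ is

$$1+2Nk_2t^2-tk_3/k_2+O(N^{-2}).$$

The choice $t=k_3/(4Nk_2^2)$ gives $\mathrm{eff}\le1-\zeta_N^2/8+O(N^{-2})$.

*Lower bound.* We test (4) with a truncated form of the classical variance stabilizing transformation. Under $P_t$, the variable $\xi=U/N$ has $j$-th cumulant $K^{(j)}(t)/N^{j-1}$. Let $\beta$ be smooth and supported in $[-t_0/2,t_0/2]$, with $\beta(0)=1$ and $0\le\beta<1$ elsewhere. Define $H$ by $H(0)=0$ and

$$H'(K'(t))=\beta(t)K''(t)^{-1/2},\qquad|t|\le t_0,$$

with $H'=0$ outside $K'([-t_0,t_0])$. Then $H$ and its first four derivatives are bounded uniformly in $N$.

Expand $H(\xi)$ to third order around $K'(t)$, using $E_t|\xi-K'(t)|^8=O(N^{-4})$ for the remainder. Uniformly in $|t|\le t_0$,

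$$NV_t(H(\xi))=\beta(t)^2+G(t)/N+O(N^{-3/2}).$$

Here $G=H'H''K'''+(\tfrac12H''^2+H'H''')K''^2$, with the derivatives of $H$ taken at $K'(t)$. This function is bounded and Lipschitz, uniformly in $N$.

For $t\ge t_0$, stochastic monotonicity and a fourth moment bound give

$$P_t\big(\xi\le K'(t_0/2)\big)\le P_{t_0}\big(\xi\le K'(t_0/2)\big)=O(N^{-2}).$$

Since $H$ is constant to the right of $K'(t_0/2)$, we get $NV_t(H(\xi))=O(1/N)$. The same holds for $t\le-t_0$. As $\beta$ has a unique maximum at zero, it follows that

$$\sup_tV_t(H(\xi))=V_0(H(\xi))\,(1+o(1/N)).$$

Thus $\mathrm{eff}\ge\rho^2-o(1/N)$, where $\rho$ is the correlation between $\xi$ and $H(\xi)$ under $P_\star$.

Finally, $H(\xi)=H'(0)\xi+\frac12H''(0)\xi^2+O(|\xi|^3)$, and the residual of $\xi^2$ after linear regression on $\xi$ has variance $2k_2^2/N^2+O(N^{-3})$. Since $H''(0)/H'(0)=-k_3/(2k_2^2)$,

$$1-\rho^2=\frac{H''(0)^2k_2}{2NH'(0)^2}+o(1/N)=\frac{\zeta_N^2}8+o(1/N).\qquad■$$
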